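# Matching the Volume of Every Gaussian One-Class SVM, with Small Slack, in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only target samples are available, a one-class support vector machine (SVM) is naturally judged by the volume it accepts. In high dimensions simple sampling cannot measure this volume. We show that the best attainable volume can nevertheless be matched. Let $P$ be any distribution on $\mathbb R^d$, $d\ge2$, and let $k$ be a sufficiently large integer. With $d^{\mathrm{poly}(k)}$ samples and real-number operations, our algorithm finds, with probability $9/10$, a set $S$ with $P(S)\ge\beta$ and $\mathrm{vol}(S)\le\mathrm{vol}\{f\ge(1-d^{-k})\rho\}$. This holds for all convex combinations $f$ of Gaussian kernels of a common width and all thresholds $\rho\ge e^{-k}$ with $P(f\ge\rho)\ge\beta+1/k$. The width, the centres and their number are arbitrary. The factor $1-d^{-k}$ can be omitted if $d\ge\mathrm{poly}(k)$ and $\max f\ge(1+d^{-k})\rho$. For a fixed slack in coverage, we thus compete in quasi-polynomial time with all Gaussian one-class SVMs having polynomially many support vectors, and in polynomial time with all those whose margin is bounded below. The set $S$ is not itself an SVM.

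## 1 Introduction

A one-class classifier should accept most of the target class and as little else as possible. The standard boundary methods [2,3] accept the points where a sum of Gaussian kernels exceeds a threshold. Training them is easy: the OneClassMaxMinOver algorithm of Labusch, Timm and Martinetz [1] needs only a few lines. The result, however, depends strongly on the kernel width and on the softness of the margin.

In [1] these parameters were tuned with examples of the outlier class, and the paper ends by asking how to proceed without such examples. It suggests the volume of the description as a criterion, and observes that simple sampling cannot measure volume in high dimensions. Behind this lies a basic question. Can one efficiently obtain, from target samples alone, a classifier as tight as the best one-class SVM?

The difficulty is one of precision. Already for a single kernel, lowering a fixed threshold by one per cent multiplies the accepted volume by $e^{\Omega(d)}$. Margin arguments and sparse approximations of bounded size recover the decision function to constant accuracy, so they lose an exponential factor. Moreover, the accepted region need not be convex or connected.

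Here we answer the question without any loss in volume and without any assumption on the distribution. The competing SVM may use the best width, the best weights and the best support vectors, which need not be samples. In return it must accept slightly more of the target class, and its threshold is resolved only to a relative precision $d^{-k}$. We show that the second concession is unnecessary in high dimensions unless the decision function barely reaches its threshold.

Our algorithm does not select an SVM. It builds a different classifier, whose volume is controlled by a convex programme. Its exponents are very large, so the result concerns complexity and is not a practical method.

## 2 Previous Work

Tax and Duin [4] tune one-class classifiers with artificial outliers drawn from a ball around the data, which works in moderate dimensions. Thomas et al. [5] calibrate the one-class SVM for minimum volume sets. Statistical guarantees were given by Scott and Nowak [6] and by Vert and Vert [7], but these do not yield efficient algorithms when the dimension grows. Lee et al. [8] learn from positive samples under a smoothness assumption relative to a reference distribution.

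The closest work is that of Gao, Shan, Srinivas and Vijayaraghavan [9], whose model we adopt: the distribution is arbitrary, the competitor must have slightly larger coverage, and the output may be any set. For the smallest ball, coresets [10] give a volume ratio of $\exp(\tilde O(d/\log d))$. In [9] this is improved to $\exp(d^{1/2+o(1)})$ and extended to unions of a constant number of balls. Ellipsoids of bounded condition number are treated in [11], again with a ratio growing with $d$. A ball is the case of one support vector. We obtain the ratio $1$ for arbitrarily many, although, unlike in [9], the exponent of our running time depends on the slack.

We use several known ideas. Sparse averages come from Maurey's sampling argument [12], and the map $\mu$ below is the mean shift [13]. Proposition 2 combines the normalisation of Tyler's estimator [14] with the use of leading eigenspaces in list-decodable estimation [15]. Enlarging a ball in a few directions appears in [9]. Learning by $L_1$ polynomial approximation is due to Kalai et al. [16], and the integral of a polynomial replaces a volume in [17]. Proposition 3 adapts the construction of Diakonikolas et al. [18] to unequal tails.

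## 3 OneClassCover

Let $P$ be a distribution on $\mathbb R^d$, $d\ge2$, and let $0<\beta<1$. A *description* is a threshold $\rho$ together with a function

$$f(x)=\sum_i\alpha_i\exp\bigl(-\|x-y_i\|^2/2\sigma^2\bigr),\qquad \alpha_i\ge0,\quad\sum_i\alpha_i\le1 .\tag{1}$$

It is *$k$-admissible* if $\rho\ge e^{-k}$ and $P(f\ge\rho)\ge\beta+1/k$. We compete with

$$\mathrm{OPT}_k=\inf\bigl\{\mathrm{vol}\{f\ge(1-d^{-k})\rho\}:\ (f,\rho)\text{ is $k$-admissible}\bigr\}.\tag{2}$$

Throughout, $k$ is an integer exceeding an absolute constant $k_0$. This is no restriction, since $\mathrm{OPT}_k$ does not increase with $k$. A quantity is *moderate* if it is at most $d^{\mathrm{poly}(k)}$. We count operations on real numbers, and allow rounding, uniform random numbers and eigendecomposition as polynomial-time primitives. The unit ball has volume $\omega$. Put

$$\begin{gathered}\varepsilon=k^{-2},\quad\chi=k^{-20},\quad\xi=k^{-41},\quad t=k^{84},\quad J_1=2^{k^{86}},\quad Q=J_1^t,\\ K=k^{171},\quad\lambda=d^{-k}/(100k),\quad N_0=\lceil64(ed)^{2k}\rceil .\end{gathered}$$

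The proof also fixes moderate numbers $J_2$ and $N$, with $J_1\le J_2\le N$, and a dimension $d_0=\mathrm{poly}(k)$.

Draw samples $x_1,\dots,x_N$. For $j=1,2$, let $Z_j$ consist of all averages of $t$ of the first $J_j$ samples, repetitions allowed. Let $W_z$, $z\in Z_1$, be the Voronoi partition of $\mathbb R^d$. It has at most $Q$ cells.

**The trees.** Let $\ell$ be a guess for the kernel width, and put $\delta=\ell\lambda/(4kd)$ and $\Delta_0=\varepsilon\ell$. For $d>d_0$ we grow one tree for each $z\in Z_1$.

A *slab* $\Sigma$ is obtained by confining $\langle v,x-z\rangle$ to an interval $[i\delta,(i+1)\delta)$, for each $v$ in some orthonormal family. Fixing these coordinates at the midpoints of their intervals defines an affine subspace $H$. Let $\pi$ be the orthogonal projection onto $H$.

A node is a triple $(\Sigma,m,\Delta)$ with $m\in H$, and the root is $(\mathbb R^d,z,\Delta_0)$. At each node we apply Proposition 2 below to the vectors $\pi x_i-m$ with $x_i\in W_z\cap\Sigma$. It returns a matrix $M$ and orthonormal vectors $v_1,\dots,v_K$ parallel to $H$. With $\Delta'=(1-\varepsilon^2/4)\Delta$, the children are as follows.

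- If $\Delta>\delta$, we may *stay*, giving $(\Sigma,m,\Delta')$, or *move*, giving $(\Sigma,m\pm\varepsilon\Delta v_j,\Delta')$.
- If $\Sigma$ has fewer than $k^{13}$ constraints, we may *cut*. For some $v_j$ we add a constraint whose interval meets $[-\ell,\ell]$. The child is $(\Sigma',\pi'z,\Delta_0)$, where $\pi'$ belongs to the new slab $\Sigma'$.

Between two cuts a path has length at most $\mathrm{poly}(k)\ln d$, with $2K+1$ choices per step. A cut offers a moderate number of choices. Hence all trees together have at most a moderate number $N_1$ of nodes, and $N_1$ does not depend on $J_2$ or $N$.

**The dictionary.** This is a list of pairs $(E,W)$ of sets. Let $s$ range over the multiples of $\delta$ in $(0,k\ell]$. For each node we pair $W_z$ with each of the sets

$$\{x\in\Sigma:\ h^T(I-M/2)h\le s^2\},\qquad\{x\in\Sigma:\ \|h\|\le s\},\qquad\text{where }h=\pi x-m .\tag{3}$$

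We also pair $\mathbb R^d$ with each ball $B(z',s)$, $z'\in Z_2$.

If $d\le d_0$, we instead pair $\mathbb R^d$ with each cube of a grid of side $\delta$ that comes within $k\ell$ of one of the first $J_1$ samples. In both cases the dictionary has moderate size, bounded independently of $N$.

**The programme.** We consider functions $F=\sum_{(E,W)}1_{E\cap W}\,p_{E,W}$, where each $p_{E,W}$ is a sum of squares of polynomials. The degree is $\mathrm{poly}(k)$ and is fixed by (13). Define

$$\mathrm{cost}(F)=\sum_{(E,W)}\int_E\Bigl(1_W+\frac\varepsilon Q\Bigr)p_{E,W}\,dx,\qquad\mathrm{cov}(F)=\frac1N\sum_{i}\min\{1,F(x_i)\}.\tag{4}$$

The cost is linear and bounds $\int F$. The coverage is concave. Section 3.3 explains how costs are estimated and how $F$ is rounded to a set.

> **Algorithm 1: OneClassCover**
>
> 1. For each distance $R$ from a sample to the set $\{x_1,\dots,x_{J_1}\}$, do the following.
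>    - Record the indicator $F$ of $\bigcup_{i\le J_1}B(x_i,R)$, with budget $v=J_1\omega R^d$.
>    - For each $\ell=2^jR>0$ with $|j|\le\log_2(2J_1/\lambda)$, build the dictionary and estimate the costs.
>    - For each such $\ell$ and each power $v$ of $1+\varepsilon$ in $[\omega(\lambda\ell/2)^d,\,2N_0\omega(k\ell)^d]$, maximise $\mathrm{cov}(F)$ to accuracy $\varepsilon$ subject to an estimated cost of at most $v$. Record $(F,v)$.
> 2. Among the records with $\mathrm{cov}(F)\ge\beta+1/(2k)$, take one with least $v$ and round it to a set $S$. If there is none, return $\mathbb R^d$.

In Sections 3.1 to 3.3 we prove that the running time is moderate and that, with probability at least $9/10$,

- $P(S)\ge\beta$, and
- $\mathrm{vol}(S)\le\mathrm{OPT}_k$.

### 3.1 Three Tools

Let $f\ne0$ be as in (1), with $\sigma=1$. Give $y_i$ the probability $w_x(i)=\alpha_ie^{-\|x-y_i\|^2/2}/f(x)$, and let $\mu(x)$ and $C(x)$ be the resulting mean and covariance. Put

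$$g(x)=\mu(x)-x,\qquad D(x)=\sqrt{2\ln(1/f(x))}.$$

Differentiation gives $\nabla\ln f=g$ and $\nabla\mu=C$. By Taylor's formula,

$$\begin{gathered}D(x+h)^2=D(x)^2-2\langle g(x),h\rangle+\|h\|^2-q(x,h),\\ q(x,h)=2\int_0^1(1-s)\,h^TC(x+sh)h\,ds\ge0 .\end{gathered}\tag{5}$$

**Proposition 1.** *Let $b\ge1$, $0<\theta<1$ and $0<s\le1$.*

*(a) $\sum_iw_x(i)e^{\|y_i-x\|^2/2}\le e^{D(x)^2/2}$ and $\|g\|^2+\mathrm{tr}\,C\le D^2$. The function $D$ is $1$-Lipschitz.*

*(b) $\mathrm{vol}\{D^2-\theta\|g\|^2\le b^2\}\le(1-\theta)^{-d}\,\mathrm{vol}\{D\le b\}$.*

*(c) The set $\{\mu(x):D(x)\le b\}$ is covered by at most $2\exp(5b^4/s^2)$ balls of radius $s$.*

*Proof.* (a) The first sum equals $\sum_i\alpha_i/f(x)$. Jensen's inequality gives the second claim, and $D\nabla D=-g$ gives the third.

(b) The map $x\mapsto x+\theta g(x)$ has Jacobian $(1-\theta)I+\theta C\succeq(1-\theta)I$. It is therefore injective, with determinant at least $(1-\theta)^d$. By (5) it lowers $D^2$ by at least $\theta\|g\|^2$, so it sends the first set into the second.

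(c) Let $j=\lceil8b^2/s^2\rceil$ and $D(x)\le b$. By (a) and Markov's inequality, the average of $j$ independent draws from $w_x$ is at distance less than $s/2$ from $\mu(x)$ with probability at least $1/2$. Since $w_x(i)\le e^{b^2/2}\alpha_i$, this event has measure at least $e^{-jb^2/2}/2$ under $\alpha^{\otimes j}$. For $s$-separated means the events are disjoint. A maximal separated family thus gives the cover. □

The next proposition finds one quadratic form that dominates, on most of the data, any form of small trace that avoids a few known directions.

**Proposition 2.** *Given $h_1,\dots,h_J\in\mathbb R^n$ and $K\le n$, one can compute in polynomial time orthonormal vectors $v_1,\dots,v_K$ and a matrix $0\preceq M\preceq I$ of trace $K$ with the following property. For every $X\succeq0$, the fraction of indices with $h_i^TXh_i>\frac14h_i^TMh_i$ is at most*

$$8\max_jv_j^TXv_j+8\,\mathrm{tr}X/K .$$

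*Proof.* Zero vectors can be deleted, and the claim is trivial if none remain. Start with $M=(K/n)I$. Put

$$G=\frac1J\sum_i\frac{h_ih_i^T}{h_i^TMh_i},$$

and let $\Pi$ project onto the span of $K$ leading eigenvectors $v_1,\dots,v_K$ of $G$. While $\mathrm{tr}(G\Pi)>2$, replace $M$ by $(2JM+\Pi)/(2J+1)$ and recompute.

Write $a_i=h_i^T\Pi h_i/h_i^TMh_i$, so that $\sum a_i>2J$ before an update. The update raises $\sum_i\ln h_i^TMh_i$ by

$$\sum_i\ln\Bigl(1+\frac{a_i}{2J}\Bigr)-J\ln\Bigl(1+\frac1{2J}\Bigr)\ge\ln2-\frac12 .$$

The total rise is at most $J\ln n$, so there are $O(J\ln n)$ updates.

At the end the $K$ leading eigenvalues of $G$ sum to at most $2$, and all others are at most $2/K$. Hence $\mathrm{tr}(GX)\le2\max_jv_j^TXv_j+2\,\mathrm{tr}X/K$. Apply Markov's inequality to the ratios $h_i^TXh_i/h_i^TMh_i$, whose mean is $\mathrm{tr}(GX)$. □

**Proposition 3.** *For $\Theta\ge1$ there is a polynomial $\varphi\ge0$ on $\mathbb R$, of degree $\mathrm{poly}(\Theta/\varepsilon)$, with $\varphi\ge1$ on $[-\varepsilon,\infty)$ and the following property. Let $T=T_1+T_2$ be a random variable with $T_2\ge0$, $\|T_1\|_p\le\Theta\sqrt p$ and $\|T_2\|_p\le\Theta p$ for all $p\ge1$. Then*

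$$\mathbb E\bigl(\varphi(T)-1_{\{T\ge-2\varepsilon\}}\bigr)_+\le e^{-\Theta}.$$

*Proof.* For $s\ge6\Theta$ the moment bounds give

$$\Pr(T\le-s)\le e^{-s^2/8\Theta^2},\qquad\Pr(T\ge s)\le e^{-s/6\Theta}.\tag{6}$$

For a large constant $c$, put $s_-=c\Theta^3/\varepsilon$, $s_+=c\Theta^4s_-/\varepsilon^2$ and $\mathcal I=[-s_-,s_+]$. Take the piecewise linear function equal to $1/8$ up to $-2\varepsilon$ and to $7/8$ from $-\varepsilon$ on. Parametrise $\mathcal I$ affinely by the cosine of an angle. The speed at $s$ is $\sqrt{(s+s_-)(s_+-s)}$, so in the angle this function has Lipschitz constant $O(\sqrt{s_-s_+}/\varepsilon)$. By Jackson's theorem, a polynomial of degree $O(\sqrt{s_-s_+}/\varepsilon)$ approximates it within $1/8$ on $\mathcal I$.

Substitute this polynomial into $u\mapsto\Pr(\mathrm{Bin}(j,u)\ge j/2)$, where $j=\lceil40\Theta\rceil$. The result $\varphi_0$ maps $\mathcal I$ into $[0,1]$. Put $\iota=e^{-5\Theta}$. By Hoeffding's inequality, on $\mathcal I$ we have $\varphi_0\le\iota$ up to $-2\varepsilon$ and $\varphi_0\ge1-\iota$ from $-\varepsilon$ on. Set

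$$\varphi(s)=\varphi_0(s)^2/(1-\iota)^2+(s/s_+)^{2j}.$$

Then $\varphi\ge1$ on $[-\varepsilon,\infty)$. The second term has expectation at most $(4\Theta j/s_+)^{2j}\le\iota$. On $\mathcal I$ the first term exceeds the indicator by at most $3\iota$.

Outside $\mathcal I$, the extremal property of Chebyshev polynomials gives $|\varphi_0(s)|\le\exp(2\deg\varphi_0\sqrt{|s|/s_+})$. Thus $\ln\varphi_0(s)^2\le c'\Theta\sqrt{s_-|s|}/\varepsilon$, with $c'$ independent of $c$. This is at most $(c'/c)s^2/\Theta^2$ for $s\le-s_-$, and at most $(c'/\sqrt c)s/\Theta$ for $s\ge s_+$. Summing (6) over dyadic ranges shows that, for large $c$, the first term contributes at most $\iota$ outside $\mathcal I$. The total is at most $5\iota\le e^{-\Theta}$. □

### 3.2 Existence of a Cheap Solution

Fix a $k$-admissible description $(f_0,\rho)$ and put $A=\{f_0\ge\rho\}$. Choose the unit of length so that $\sigma=1$. By scaling the weights down we may assume that $\rho=e^{-k}$.

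In feature space, $f_0$ is a convex combination of unit vectors and $0$. Averaging $N_0$ independent draws shows that some $f$ of the form (1), with at most $N_0$ terms, satisfies $\|f-f_0\|_\infty\le N_0^{-1/2}\le d^{-k}\rho/8$. From now on $D,g,\mu,C$ refer to this $f$.

Define $a$ by $e^{-a^2/2}=(1-d^{-k}/2)\rho$. Then $2k\le a^2\le2k+1$, and the choice of $\lambda$ gives

$$A\subseteq\{D\le a-2\lambda\},\qquad\{D\le a+2\lambda\}\subseteq\{f_0\ge(1-d^{-k})\rho\}.\tag{7}$$

It suffices to compete with $V=\mathrm{vol}\{D\le a+2\lambda\}$.

For $x\in A$ put $r(x)^2=a^2-D(x)^2+\|g(x)\|^2$, and let $r_*=\sup_Ar(x)$. By (5), the ball $B(\mu(x),r(x))$ lies in $\{D\le a\}$. Also, every point $x$ is within $D(x)$ of some $y_i$. Therefore

$$\lambda\le r_*^2\le a^2,\qquad\omega r_*^d\le V\le N_0\omega k^d,\qquad\|x-\mu(x)\|\le r_*\quad(x\in A).\tag{8}$$

Call a sample *relevant* if it lies in $A$, within $r_*+2\xi$ of $Z_1$, and within $k$ of one of the first $J_1$ samples. Put $\tau=\varepsilon/(2QN_0+2N_1)$, and let $J_2$ be a sufficiently large constant multiple of $d/\tau^2$.

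**Proposition 4.** *If $N\ge J_2$, the following hold with probability at least $0.97$.*

*(a) At least $(\beta+1/k-2\varepsilon)N$ samples are relevant.*

*(b) For every ball of radius $s\le k$, some ball $B(z',s+\xi)$ with $z'\in Z_2$ contains all but at most $\tau N$ of the samples in it.*

*Proof.* Let a nonempty finite set lie in a ball of radius $s\le k$. The centre of its smallest enclosing ball is in its convex hull. By sampling, some average of $t$ of its points is within $s/\sqrt t\le\xi$ of that centre. The ball of radius $s+\xi$ about this average contains the set.

(a) By (8) and Proposition 1(c), $A$ is covered by $Q_0\le e^{k^{85}}$ balls of radius $r_*+\xi$. For each such ball $B$, apply the observation to those of the first $J_1$ samples that lie in $B$. This gives a ball $B'$ of radius $r_*+2\xi$ centred in $Z_1$. If there are no such samples, put $B'=\emptyset$.

None of the first $J_1$ samples lies in $B\setminus B'$. By a union bound over the balls and the index tuples, the probability that $P(B\setminus B')>\varepsilon/Q_0$ for some $B$ is at most

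$$Q_0(J_1^t+1)(1-\varepsilon/Q_0)^{J_1-t}\le0.01 .$$

Outside this event, the union of the sets $A\cap B\cap B'$ has mass at least $P(A)-\varepsilon$. Every sample in this union is relevant. Apply Hoeffding's inequality to the remaining samples.

(b) Differences of two balls form a class of VC dimension $O(d)$. So, with probability $0.99$, their frequencies in the first $J_2$ samples and in the whole sample differ by at most $\tau$. Apply the observation to those of the first $J_2$ samples that lie in the given ball. If there are none, the ball contains at most $\tau N$ samples. □

The central step is to show that the dictionary, built without knowledge of $f$, can imitate $f$.

**Proposition 5.** *Assume the conclusions of Proposition 4, and let $1\le\ell\le2$. Then the programme has a solution $F$ with $\mathrm{cost}(F)\le(1+O(\varepsilon))V$ such that $F\ge1$ at all but at most $2\varepsilon N$ relevant samples.*

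*Proof.* A cube of side $\delta$ has diameter at most $\lambda$. If $d\le d_0$, add the indicators of the cubes containing a relevant sample and use (7).

Let $d>d_0$. We shall need a fixed number of inequalities of the form $d\ge\mathrm{poly}(k)\ln d$, and $d_0$ is chosen so that they hold. Note that $\|x-\pi x\|\le\lambda$ in every slab.

*Step 1: Clusters are almost free.* If $r_*>3\xi$, choose a dictionary radius $s_0\in[r_*-2\xi,r_*-\xi]$ and put $F_0=\sum_{z'\in Z_2}1_{B(z',s_0)}$. Otherwise put $F_0=0$. By (8),

$$\mathrm{cost}(F_0)\le2J_2^te^{-\xi d/k}V\le\varepsilon V.$$

Call a relevant sample *hard* if $F_0$ vanishes at it. Since $Z_1\subseteq Z_2$, a hard sample $x\in W_z$ satisfies

$$r_*^2-4a\xi\le\|x-z\|^2\le(r_*+2\xi)^2.\tag{9}$$

We claim that, for every $z$ and every unit vector $u$,

$(\ast)$ at most $\tau N$ hard samples in $W_z$ have $\langle u,x-z\rangle>\chi$.

If $r_*\le3\xi$ there are none. Otherwise they satisfy

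$$\|x-z-\chi u\|^2\le(r_*+2\xi)^2-\chi^2\le(r_*-3\xi)^2,$$

and Proposition 4(b) proves the claim.

Fix $z$. Write $y_i-z=\varrho_iu_i$ with $\varrho_i\ge0$ and unit vectors $u_i$, and define the convex sets

$$\mathcal R(s)=\{x:\ |\langle u_i,x-z\rangle|\le s\text{ for all }i\}\supseteq B(z,s).$$

A hard sample in $W_z$ is *regular* if it lies in $\mathcal R(\chi)$. By $(\ast)$, at most $2QN_0\tau N$ hard samples in all cells together are not regular. We give these up, and ignore cells without a regular sample.

*Step 2: Curvature in a cell.* By (9) and the Lipschitz property, $D(z)\le3a$. Proposition 1(a) then gives $\Pr(\varrho^2>20k+2s)\le e^{-s}$ under $w_z$. In particular $\mathbb E\varrho\le k$. For $x\in\mathcal R(1/k)$, Jensen's inequality yields

$$w_x(i)=\frac{w_z(i)e^{\langle y_i-z,x-z\rangle}}{\sum_jw_z(j)e^{\langle y_j-z,x-z\rangle}}\le\Lambda_i:=w_z(i)e^{1+\varrho_i/k}.$$

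The tail bound gives $\sum_i\Lambda_i(1+\varrho_i)^6=O(k^3)\le k^4$. Put

$$\bar C=\sum_i\Lambda_i(y_i-z)(y_i-z)^T,\qquad\Psi(h)=8\sum_i\Lambda_i\langle y_i-z,h\rangle^6 .$$

Then $C\preceq\bar C$ on $\mathcal R(1/k)$, $\mathrm{tr}\,\bar C\le k^4$, and $h^T\bar Ch\le k^4\max_i\langle u_i,h\rangle^2$. Whenever $m$ and $m+h$ lie in $\mathcal R(1/k)$,

$$\begin{gathered}q(m,h)\le h^T\bar Ch,\qquad\|\mu(m+h)-\mu(m)\|^2\le k^4\,h^T\bar Ch,\\ \bigl(q(m,h)-h^TC(m)h\bigr)^2\le\Psi(h).\end{gathered}\tag{10}$$

The second inequality uses $\|Ch\|^2\le\|C\|\,h^TCh$. For the third, the derivative of $s\mapsto h^TC(m+sh)h$ is the third central moment of $\langle y-z,h\rangle$ under $w_{m+sh}$. Its modulus is at most $8(\sum_i\Lambda_i\langle y_i-z,h\rangle^6)^{1/2}$, and integration in (5) contributes a factor $1/3$.

Let $x$ be a regular sample. By (8) and (10), $\|x-\mu(z)\|\le r_*+k^4\chi$. Also $|\langle g(z),x-z\rangle|\le\chi\,\mathbb E\varrho\le k\chi$. With (9) this gives

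$$\|g(z)\|^2=\|x-\mu(z)\|^2-\|x-z\|^2+2\langle g(z),x-z\rangle\le k^{-15}.\tag{11}$$

*Step 3: A subtree.* At a node, let $\bar g$ be the component of $g(m)$ parallel to $H$. Starting from the root, follow the first applicable rule.

1. If $v_j^T\bar Cv_j>k^{-9}$ for some $j$, cut along $v_j$. Keep all children whose intervals meet $[-\chi,\chi]$.
2. If $\Delta\le\delta$, stop.
3. If $\|\bar g\|\le\Delta'$, stay.
4. If $\langle\bar g,v\rangle\ge\varepsilon\Delta$ for some $v=\pm v_j$, move along $v$.
5. Otherwise stop.

The cut directions on a path are orthonormal, and $\mathrm{tr}\,\bar C\le k^4$. So rule 1 is used fewer than $k^{13}$ times on each path, and the required children exist. It follows that $\|\pi z-z\|\le2k^{13}\chi=2k^{-7}$. By $(\ast)$, the discarded intervals lose at most $2N_1\tau N$ hard samples in total.

We show by induction that

$$\|\bar g\|\le\Delta,\qquad\|m+\bar g-\pi z\|\le2\Delta_0-\Delta .$$

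These bounds keep $m$, and any point one move away, within $1/(2k)$ of $z$. Hence (10) applies.

At the root and after a cut we have $m=\pi z$. Then (10) and (11) give $\|g(m)\|\le k^{-7}+2(k^4+1)k^{-7}\le\Delta_0$, which proves both bounds. Staying preserves them.

In a move, $\|\bar g-\varepsilon\Delta v\|\le(1-\varepsilon^2/2)\Delta$. By (10), $m+\bar g$ changes by at most $\varepsilon\Delta k^{-5/2}\le\varepsilon^2\Delta/4=\Delta-\Delta'$. The new $\bar g$ is $\bar g-\varepsilon\Delta v$ plus this change. So both bounds persist.

At a leaf put $u=0$ if rule 2 was used, and $u=\bar g/\|\bar g\|$ otherwise. In both cases $|\langle u,v_j\rangle|\le2\varepsilon$ for all $j$. Apply Proposition 2 to $X=\bar C+2uu^T$, restricted to the directions of $H$. All but a fraction

$$8(k^{-9}+8\varepsilon^2)+8(k^4+2)/K\le\varepsilon$$

of the samples in $W_z\cap\Sigma$ satisfy

$$h^T\bar Ch+2\langle u,h\rangle^2\le\tfrac14h^TMh,\qquad h=\pi x-m.$$

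Call a regular sample *good* if it reaches a leaf and satisfies this inequality. The sets $W_z\cap\Sigma$ of different leaves are disjoint. By the choice of $\tau$, all but at most $2\varepsilon N$ hard samples are good.

*Step 4: Covering a leaf.* Consider a leaf containing a good sample. Put $n=\dim H$, so that $n\ge d/2\ge4K$, and put $r^2=a^2-D(m)^2+\|\bar g\|^2\le a^2$. For $h$ parallel to $H$, equation (5) reads

$$a^2-D(m+h)^2=r^2-\|h-\bar g\|^2+q(m,h).$$

For a good sample we have $D(m+h)\le a-\lambda$, so the left side is at least $2\lambda$. Also $m+h\in\mathcal R(1/k)$. Moreover,

$$2\langle\bar g,h\rangle\le\tfrac12\|\bar g\|^2+2\langle u,h\rangle^2+\lambda,$$

where for $u=0$ we use $\|\bar g\|\le\delta$ and $\|h\|\le k$. With (10) it follows that every good sample satisfies

$$h^T(I-M/4)h\le r^2-\tfrac12\|\bar g\|^2-\lambda .\tag{12}$$

In particular $r^2\ge\lambda$.

Let $V_\Sigma$ be the volume of $\{x\in\Sigma:\|\pi x-m-\bar g\|\le r\}$. Since $q\ge0$, this set lies in $\{D\le a+\lambda\}$. Hence the numbers $V_\Sigma$ of one tree sum to at most $V$.

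Choose dictionary radii with

$$1-3K/n\le s_1^2/r^2\le1-2K/n,\qquad1+3K/n\le s_2^2/r^2\le1+4K/n .$$

Let $E_1$ be the first set in (3) with radius $s_1$, and $E_2$ the second with radius $s_2$. Since $\det(I-M/2)\ge2^{-K}$,

$$\mathrm{vol}(E_1)\le2^{K/2}e^{-K}V_\Sigma,\qquad\mathrm{vol}(E_2)\le e^{2K}V_\Sigma .$$

If $\|\bar g\|^2\ge6Kr^2/n$, then (12) puts all good samples in $E_1$, and we set $F_\Sigma=1_{E_1}$.

Suppose now that $\|\bar g\|^2<6Kr^2/n$. A good sample outside $E_2$ still lies in $E_1$, because

$$h^T(I-M/2)h=2h^T(I-M/4)h-\|h\|^2\le r^2(1-3K/n).$$

For the samples in $E_2$, put $\Theta=17K$, take $\varphi$ from Proposition 3, and define

$$\begin{gathered}T=\frac n{r^2}\bigl(r^2-\|h-\bar g\|^2+h^TC(m)h\bigr),\qquad Y=\frac{n^2\Psi(h)}{\varepsilon^2r^4},\\ F_\Sigma=1_{E_1}+1_{E_2}\bigl(\varphi(T)+Y^\Theta\bigr).\end{gathered}\tag{13}$$

A nonnegative univariate polynomial is a sum of squares, and so is $\Psi$. Thus $\varphi(T)+Y^\Theta$ is a sum of squares of degree $\mathrm{poly}(k)$.

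If $m+h\in\mathcal R(1/k)$ and $Y\le1$, then (10) gives

$$\Bigl|T-\frac n{r^2}\bigl(a^2-D(m+h)^2\bigr)\Bigr|\le\varepsilon .\tag{14}$$

A good sample therefore has $Y>1$ or $T\ge-\varepsilon$. So $F_\Sigma\ge1$ at every good sample of the leaf.

*Step 5: The cost.* Put

$$\hat A=\bigl\{D^2-(54\varepsilon/d)\|g\|^2\le(a+2\lambda)^2\bigr\}.$$

This set does not depend on the cell or the leaf. By Proposition 1(b), $\mathrm{vol}(\hat A)\le(1+O(\varepsilon))V$. We claim that

$$\int(F_\Sigma-1_{\hat A})_+\,dx\le e^{-K/2}V_\Sigma .\tag{15}$$

Only the case (13) needs proof. Let $x$ be uniform in $E_2$, so that $h$ is uniform in an $n$-dimensional ball of radius $s_2\le\sqrt2\,r$. For $p\ge1$ and every vector $y$,

$$\|\langle y,h\rangle\|_p\le\|y\|s_2\sqrt{p/n},\qquad\bigl\|s_2^2-\|h\|^2\bigr\|_p\le2s_2^2p/n .\tag{16}$$

The first bound follows from the even moments of a coordinate on the sphere. The second holds because $-n\ln(\|h\|/s_2)$ is a standard exponential variable. Split $T$ into

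$$T_1=\frac n{r^2}\bigl(r^2-s_2^2-\|\bar g\|^2+2\langle\bar g,h\rangle\bigr),\qquad T_2=\frac n{r^2}\bigl(s_2^2-\|h\|^2+h^TC(m)h\bigr)\ge0 .$$

By (16) and Minkowski's inequality, $\|T_1\|_p\le10K+7\sqrt{Kp}$ and $\|T_2\|_p\le4(1+k^4)p$. So Proposition 3 applies.

In the same way, $\|Y\|_\Theta=O(k^4\Theta^3r^2/(\varepsilon^2n))\le1/e$. Hence $\Pr(Y>1)\le\mathbb EY^\Theta\le e^{-\Theta}$.

Call $h$ *typical* if $|\langle u_i,h\rangle|\le r/(2k^4)$ for all $i$. By (16) with $p=n/(64k^8)$, this fails with probability at most $N_0e^{-p}\le e^{-\Theta}$.

Suppose that $h$ is typical, $Y\le1$ and $T\ge-2\varepsilon$. We show that $x\in\hat A$. This is clear if $D(m+h)\le a$. Otherwise $\|h-\bar g\|>r$. Typicality gives $m+h\in\mathcal R(1/k)$ and, by (10), $\|\mu(m+h)-\mu(m)\|\le r/2$. Projecting onto the directions of $H$, we obtain $\|g(m+h)\|\ge r/2$.

By (14), $D(m+h)^2\le a^2+3\varepsilon r^2/n$. The segment from $m+h$ to $x$ has length at most $\lambda\le r^2$, and on it $\|\nabla g\|\le k^2$ by Proposition 1(a). Since $k^2\lambda\le r/6$, we get $\|g(x)\|\ge r/3$, and

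$$D(x)^2\le(a+2\lambda)^2+3\varepsilon r^2/n\le(a+2\lambda)^2+(54\varepsilon/d)\|g(x)\|^2 .$$

Thus $x\in\hat A$. The left side of (15) is therefore at most $\mathrm{vol}(E_1)+4e^{-\Theta}\mathrm{vol}(E_2)$, which proves (15).

Finally put $F=F_0+\sum_z1_{W_z}\sum_\Sigma F_\Sigma$. The cells are disjoint, and so are the leaf slabs of each subtree. By (15),

$$\mathrm{cost}(F)\le\varepsilon V+\sum_z\Bigl(\mathrm{vol}(\hat A\cap W_z)+\frac\varepsilon Q\mathrm{vol}(\hat A)+2e^{-K/2}V\Bigr)\le(1+O(\varepsilon))V,$$

since $Qe^{-K/2}\le\varepsilon$. □

### 3.3 Proof of Correctness

We use two published facts.

- For a polynomial $p$ of degree $j$, under the uniform distribution on any convex body, $\|p\|_4\le c^j\|p\|_2$ with an absolute constant $c$ [19].
- A class of sets with $w$ real parameters, whose membership test takes $w$ arithmetic operations and comparisons, has VC dimension $O(w^2)$ [20].

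**Theorem 1.** *Let $P$ be any distribution on $\mathbb R^d$, $d\ge2$, let $0<\beta<1$ and let $k>k_0$. OneClassCover uses $d^{\mathrm{poly}(k)}$ samples and operations, and membership in its output $S$ can be tested within the same bound. With probability at least $9/10$,*

$$P(S)\ge\beta\qquad\text{and}\qquad\mathrm{vol}(S)\le\Bigl(1-\frac1{8k}\Bigr)\mathrm{OPT}_k .$$

*Proof.* *Solving the programmes.* Up to its boundary, each $E$ is an affine image of the product of a cube and a ball. So we can sample from it and compute a basis $\psi$ of polynomials that is orthonormal for its uniform distribution. A sum of squares has the form $\psi^TX\psi$ with $X\succeq0$. Its cost is $\mathrm{vol}(E)\,\mathrm{tr}(X\Gamma)$, where

$$\Gamma=\mathbb E\bigl[(1_W+\varepsilon/Q)\psi\psi^T\bigr]\succeq(\varepsilon/Q)I .$$

By the first fact, the entries being averaged have variance at most $e^{\mathrm{poly}(k)}$. With probability $0.99$, a moderate number of random points therefore estimates all these matrices within $\varepsilon^2/Q$ in spectral norm. All costs are then correct up to a factor $1\pm\varepsilon$.

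After a linear change of variables, each programme maximises a concave function with values in $[0,1]$ over block-diagonal positive semidefinite matrices of trace at most $1$. The ellipsoid method does this to accuracy $\varepsilon$ in moderate time.

*A good record exists.* Fix an admissible description and assume the conclusions of Proposition 4. Let $R\le k$ be the largest distance from a relevant sample to the set of the first $J_1$ samples.

If $R\le\lambda/J_1$, the recorded union of balls covers all relevant samples, and its budget is at most $\omega\lambda^d\le V$. Otherwise the algorithm tries some $\ell\in[1,2]$. By (8) and Proposition 5, it then records a solution with budget $(1+O(\varepsilon))V$ and coverage at least $\beta+1/k-5\varepsilon$.

In either case the selected record satisfies $v\le(1+O(\varepsilon))V$. It also satisfies $\int F\le v/(1-\varepsilon)$.

*Generalisation.* Regard the centres, slabs, matrices, radii and coefficients that define $F$ as free parameters. Their number is moderate and does not depend on $N$. By the second fact, the sets $\{F>s\}$ belong to a fixed class of moderate VC dimension.

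Choose a moderate $N\ge J_2$ such that, with probability $0.99$, the empirical frequencies of all these sets and of all axis-parallel cubes are accurate within $\varepsilon^3$. Integration over $s\in[0,1]$ gives

$$\mathbb E_P\min\{1,F\}\ge\beta+1/(2k)-\varepsilon .$$

*Rounding.* If $v=0$, then $F$ is the indicator of a finite set, which we return. Otherwise put $\bar F=(1-\frac1{4k})\min\{1,F\}$.

Partition $\mathbb R^d$ into cubes of volume $\varepsilon^3v/N$, indexed by $j\in\mathbb Z^d$. Label cube $j$ with the fractional part of $b_0+\langle b,j\rangle$, where $(b_0,b)$ is uniform in $[0,1]^{d+1}$. The labels are uniform and pairwise independent. Let $S$ consist of the cubes that contain a sample, together with all points where $\bar F$ exceeds the label.

The cubes with a sample have total volume at most $\varepsilon^3v$. Every other cube has mass at most $\varepsilon^3$. Hence $\mathrm{Var}\,P(S)\le\varepsilon^3$ and $\mathrm{Var}\,\mathrm{vol}(S)\le\varepsilon^3v^2$. By Chebyshev's inequality, except with probability $2\varepsilon$,

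$$P(S)\ge\mathbb E_P\bar F-\varepsilon\ge\beta,\qquad\mathrm{vol}(S)\le\int\bar F+2\varepsilon v\le\Bigl(1-\frac1{8k}\Bigr)V .$$

The failure probabilities sum to less than $1/10$. The algorithm does not depend on the description fixed above. We may therefore let that description approach the infimum in (2), and use (7) and continuity of probability along decreasing events. If no description is admissible, only the coverage bound is needed, and its proof is unchanged. □

### 3.4 Removing the Tolerance

In (2) the competitor is charged for a slightly lowered threshold. In high dimensions this matters only for descriptions whose maximum almost equals their threshold.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $P$ be any distribution on $\mathbb R^d$, with $k>k_0$ and $d\ge k^c$. Run OneClassCover with parameter $k+3$. With probability at least $9/10$, we have $P(S)\ge\beta$ and*

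$$\mathrm{vol}(S)\le\mathrm{vol}\{f\ge\rho\}$$

*for every $k$-admissible description with $\max f\ge(1+d^{-k})\rho$.*

*Proof.* Put $A=\{f\ge\rho\}$ and $A^+=\{f\ge(1-d^{-k-3})\rho\}$. By Theorem 1 it suffices to show that $\mathrm{vol}(A^+)\le(1+2/d)\mathrm{vol}(A)$.

Normalise so that $\sigma=1$ and $\rho=e^{-k}$, and put $a^2=2k$. By (5) at a maximiser of $f$, the set $A$ contains a ball of radius $d^{-k/2}$. Let $s=d^{-k/2}/4$.

On $A^+$ we have $D^2\le a^2+4d^{-k-3}$. Apply Proposition 1(b) with $\theta=64d^{-3}$. It shows that the part of $A^+$ where $\|g\|\ge s$ has volume at most $(1+1/d)\mathrm{vol}(A)$.

Let $U$ be the remaining part. Transport it along $\dot x=-g(x)$ for time $\ln(1/s)$. Since $\dot g=g-Cg$, the norm of $g$ grows by at most a factor $e$ per unit time. Thus $\|g\|\le1$ throughout, each path has length at most $1$, and $D\le a+2$. The divergence of the flow is $d-\mathrm{tr}\,C\ge d-3k$. Hence

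$$\mathrm{vol}(U)\le s^{d-3k}\,\mathrm{vol}\{D\le a+2,\ \|g\|\le1\}.$$

Each point $x$ of the last set is within $1$ of $\mu(x)$. By Proposition 1(c), that set is covered by $e^{\mathrm{poly}(k)}$ balls of radius $2$. Since $\omega(4s)^d\le\mathrm{vol}(A)$,

$$\mathrm{vol}(U)\le2^{-d}s^{-3k}e^{\mathrm{poly}(k)}\,\mathrm{vol}(A)\le\mathrm{vol}(A)/d$$

for $d\ge k^c$. □

## 4 Results for Support Vector Classification

The condition $\rho\ge e^{-k}$ is mild for trained machines. Consider a Gaussian one-class SVM with a hard margin, a 1-norm soft margin [2] or a 2-norm soft margin [1]. Its training set, width and softness are arbitrary.

Normalise its weights to sum to $1$, and let $w$ be its weight vector in feature space. By the optimality conditions, every support vector satisfies $f(y_i)\le\rho$. If there are at most $L$ support vectors, then

$$\rho\ge\sum_i\alpha_if(y_i)=\|w\|^2\ge\sum_i\alpha_i^2\ge1/L .$$

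If the training set has hard margin $\rho_*$, attained by the unit vector $w_*$, then also $\rho\ge\|w\|^2\ge\langle w,w_*\rangle^2\ge\rho_*^2$. Theorems 1 and 2 therefore give the following.

**Theorem 3.** *Let $P$ be any distribution on $\mathbb R^d$, $d\ge2$, let $\gamma>0$, and let $k>\max\{k_0,1/\gamma\}$. In $d^{\mathrm{poly}(k)}$ operations one can learn from target samples a set $S$ for which the following holds with probability at least $9/10$. We have $P(S)\ge\beta$, and*

$$\mathrm{vol}(S)\le\mathrm{vol}\{f\ge(1-d^{-k})\rho\}$$

*for every Gaussian one-class SVM $(f,\rho)$ that accepts mass at least $\beta+\gamma$ and has either at most $e^k$ support vectors or a training set with hard margin at least $e^{-k/2}$. If $d\ge k^c$ and $\max f\ge(1+d^{-k})\rho$, the factor $1-d^{-k}$ can be omitted.*

Thus $d^{\mathrm{poly}(\log L,\,1/\gamma)}$ operations suffice against all machines with at most $L$ support vectors, whatever their margin. For fixed $\gamma$ and a fixed lower bound on the margin, the time is polynomial in $d$, whatever the number of support vectors.

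## 5 Conclusions

We have shown that target samples alone suffice to match the volume of the best Gaussian one-class SVM in any dimension, given a small slack in coverage and in the threshold. For fixed slack the time is quasi-polynomial in the dimension and the number of support vectors, and it is polynomial when the margin is bounded below. The proof rests on a dichotomy. Clusters of data can be covered with negligible volume. On the remaining data the description is, after a few cuts, close enough to a ball to be imitated by a polynomial of low degree.

Three questions remain. We do not know whether the dependence on the number of support vectors can be made polynomial. The proof uses nonnegative weights and a common width, so it does not cover two-class machines or other kernels. Finally, we have made no attempt to reduce the exponents, and it is open whether an algorithm as simple as OneClassMaxMinOver has a comparable guarantee.

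## References

1. Labusch, K., Timm, F., Martinetz, T.: Simple incremental one-class support vector classification. In: DAGM-Symposium (2008)
2. Schölkopf, B., Platt, J.C., Shawe-Taylor, J., Smola, A.J., Williamson, R.C.: Estimating the support of a high-dimensional distribution. Neural Computation **13** (2001) 1443–1471
3. Tax, D.M.J., Duin, R.P.W.: Data domain description using support vectors. In: ESANN (1999) 251–256
4. Tax, D.M.J., Duin, R.P.W.: Uniform object generation for optimizing one-class classifiers. JMLR **2** (2001) 155–173
5. Thomas, A., Feuillard, V., Gramfort, A.: Calibration of one-class SVM for MV set estimation. arXiv:1508.07535 (2015)
6. Scott, C., Nowak, R.: Learning minimum volume sets. JMLR **7** (2006) 665–704
7. Vert, R., Vert, J.P.: Consistency and convergence rates of one-class SVMs and related algorithms. JMLR **7** (2006) 817–854
8. Lee, J.H., Mehrotra, A., Zampetakis, M.: Smoothed analysis of learning from positive samples. arXiv:2504.10428 (2025)
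9. Gao, C., Shan, L., Srinivas, V., Vijayaraghavan, A.: Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723 (2025)
10. Bădoiu, M., Har-Peled, S., Indyk, P.: Approximate clustering via core-sets. In: STOC (2002)
11. Gao, C., Shan, L., Srinivas, V., Vijayaraghavan, A.: Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875 (2025)
12. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle (1980–1981)
13. Fukunaga, K., Hostetler, L.: The estimation of the gradient of a density function, with applications in pattern recognition. IEEE Trans. Inf. Theory **21** (1975) 32–40
14. Tyler, D.E.: A distribution-free M-estimator of multivariate scatter. Annals of Statistics **15** (1987) 234–251
15. Diakonikolas, I., Kane, D.M., Kongsgaard, D., Li, J., Tian, K.: List-decodable mean estimation in nearly-PCA time. arXiv:2011.09973 (2020)
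16. Kalai, A.T., Klivans, A.R., Mansour, Y., Servedio, R.A.: Agnostically learning halfspaces. SIAM J. Comput. **37** (2008) 1777–1805
17. Dabbene, F., Henrion, D.: Minimum volume semialgebraic sets for robust estimation. arXiv:1210.3183 (2012)
18. Diakonikolas, I., Gopalan, P., Jaiswal, R., Servedio, R.A., Viola, E.: Bounded independence fools halfspaces. SIAM J. Comput. **39** (2010) 3441–3462
19. Carbery, A., Wright, J.: Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. **8** (2001) 233–248
20. Goldberg, P.W., Jerrum, M.R.: Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning **18** (1995) 131–148
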